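\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\bE{{\mathbb{E}}}
\newcommand\bP{{\mathbb{P}}}
\newcommand\bR{{\mathbb{R}}}
\newcommand\cF{{\mathcal{F}}}
\newcommand\cI{{\mathcal{I}}}
\newcommand\cL{{\mathcal{L}}}
\newcommand\cO{{\mathcal{O}}}
\newcommand\ii{{\mathrm{i}}}
\newcommand\gn{{\mathfrak{n}}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Estimating Speed and Damping from Signs]{Estimating Speed and Damping in the Stochastic Wave Equation from the Signs of the Fourier Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 62F12; Secondary 60G15, 60H15, 62B10, 62M05}
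\keywords{Fisher Information, One-Bit Observations, Stochastic Hyperbolic Equations}

\begin{abstract}
The speed and the damping in a stochastic wave equation are estimated from the signs of $N$ Fourier coefficients of the solution at $M$ equally spaced times. Compared with exact observation of these coefficients in continuous time, the fraction of the Fisher information that is lost is shown to be $M^{-1/3}+N^{-1/2}$, up to logarithmic factors. The maximum likelihood estimator based on the signs is asymptotically equivalent to the one based on the complete trajectories whenever $M\to\infty$, however slowly.
\end{abstract}

\maketitle

\section{Introduction}

Let $\dot W$ be space-time white noise, and let $u$ solve
\begin{equation}\label{SWE}
\frac{\partial^2 u}{\partial t^2}=\theta_1\frac{\partial^2 u}{\partial x^2}
+\theta_2\frac{\partial u}{\partial t}+\dot W(t),\quad 0<t<T,\ 0<x<\pi,
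\end{equation}
with zero initial and boundary values. Denote by $u_k(t)$ the coefficient of $\sqrt{2/\pi}\sin(kx)$ in the Fourier series of $u$. Liu and Lototsky \cite{LL} showed that the maximum likelihood estimator $\hat\theta_N$ of $\theta=(\theta_1,\theta_2)$, computed from the trajectories of $u_1,\ldots,u_N$, converges at the rates $N^{3/2}$ and $N^{1/2}$. Our objective is to find how much of this accuracy remains if the observer keeps only the $NM$ bits
\begin{equation}\label{data}
S=\big\{\sign u_k(jT/M):\ k=1,\ldots,N,\ j=1,\ldots,M\big\}.
\end{equation}
A large loss seems likely. Damping acts on the amplitudes, which are not recorded, and for $M\ll N$ most coefficients oscillate many times between two readings.

The results of \cite{LL} have been extended to other diagonalizable equations \cite{LL2} and to local measurements \cite{TZ,Z}. The speed has been estimated from discrete values of the solution \cite{TTZ} and from discrete values of $u_k$ and $\dot u_k$ \cite{DP}; the error bound for the normal approximation in \cite{DP} is small when $M\gg N^3$. Information bounds under additive measurement noise are known for parabolic equations \cite{PR}. All these papers use real-valued data. Inference from the signs of a stationary Gaussian process is an old subject \cite{VM,K,St}, and there one typically gives up a fixed share of the information. The closest precedents for what happens here are two facts about exact observations: the zeros of certain band-pass functions determine them up to a factor \cite{Lo}, and the angle of a planar Brownian motion determines its modulus through the quadratic variation \cite{SY}. We are not aware of earlier work on the data \eqref{data}.

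Our result can be summarized as follows.

\begin{theorem}
Let $M\le\exp(N^{1/3})$. For every value of the parameters and in every direction of the parameter space, the fraction of the Fisher information lost by passing from the trajectories to the signs is
$$
M^{-1/3}+N^{-1/2},
$$
up to powers of $\log M$. The maximum likelihood estimator based on the signs is asymptotically equivalent to $\hat\theta_N$ if and only if $M\to\infty$.
\end{theorem}

Section 2 gives the precise bounds on the loss. The upper bound is proved in Section 3 and the lower bound in Section 4. The estimator is studied in Section 5. Standard tools are collected in the Appendix.

Throughout, $T$ is fixed and $\Theta$ is a compact rectangle in $\{\theta:4\theta_1>\theta_2^2\}$, with sides parallel to the axes. Positive numbers $c,C$ depend only on $T$ and $\Theta$ and can change from line to line. We write $\{\cF_t\}$ for the filtration of the noise and $\|X\|=(\bE|X|^2)^{1/2}$. The complex plane is identified with $\bR^2$, and $\gn(y;\mu,\Sigma)$ is the Gaussian density there with mean $\mu$ and covariance $\Sigma$. Symmetric matrices are ordered as quadratic forms.

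\section{Stochastic Wave Equation and the Signs}

Put $a=\sqrt{\theta_1}$, $b=-\theta_2/2$, and $\ell_k=\sqrt{a^2k^2-b^2}$. Then $ck\le\ell_k\le Ck$ and $\ell_{k+1}-\ell_k\ge a$. By \cite[Section 2]{LL},
$$
du_k=v_kdt,\qquad dv_k=(-a^2k^2u_k-2bv_k)dt+dw_k,
$$
where the $w_k$ are independent standard Brownian motions. We omit $k$ when it is fixed. With $\lambda=\ii\ell-b$, the process $Z=v+(b+\ii\ell)u$ satisfies $dZ=\lambda Zdt+dw$, so that
\begin{equation}\label{Z}
Z(t)=e^{\lambda t}\zeta(t),\qquad \zeta(t)=\int_0^te^{-\lambda s}dw(s).
\end{equation}
Write $\delta=T/M$, and call $t_j=j\delta$ the sampling times. The observed signs are
$$
S_j=\sign y(t_j),\qquad y(t)=\Im\big(e^{\ii\ell t}\zeta(t)\big)=\ell e^{bt}u(t).
$$
Direct integration gives, for $0\le s<t\le T$,
\begin{equation}\label{cov}
\begin{split}
\operatorname{Cov}Z(t-s)&=\Big(\frac12\int_0^{t-s}e^{-2br}dr\Big)I+O(1/\ell),\\
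\operatorname{Cov}\big(\zeta(t)-\zeta(s)\big)&=\Big(\frac12\int_s^te^{2br}dr\Big)I+O(1/\ell).
\end{split}
\end{equation}
Both matrices are at most $C(t-s)I$, and both are at least $c(t-s)I$ if $\ell(t-s)\ge\pi$. Define
$$
Q=\int_0^TZ\,dw=\int_0^Te^{-2bt}\zeta\,d\bar\zeta .
$$
By the It\^o formula,
\begin{equation}\label{ReQ}
\Re Q=\frac{|Z(T)|^2-T}{2}+b\int_0^T|Z(t)|^2dt.
\end{equation}

According to \cite[Section 3]{LL}, the score of the trajectory of $u_k$ is the vector
$$
\xi_k=\Big(-k^2\int_0^Tu_kdw_k,\ \int_0^Tv_kdw_k\Big)
=\Big(-\frac{k^2}{\ell_k}\Im Q_k,\ \Re Q_k-\frac b{\ell_k}\Im Q_k\Big).
$$
Hence the Fisher information of the $N$ trajectories is $\cI_N=\sum_{k\le N}\operatorname{Cov}\xi_k$. Put $\Phi_N=\diag(N^{3/2},N^{1/2})$. By \eqref{cov}, uniformly on $\Theta$,
\begin{equation}\label{lim}
\Phi_N^{-1}\cI_N\Phi_N^{-1}\to\cI=\diag\Big(\frac{\Gamma}{3\theta_1},\Gamma\Big),\quad
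\Gamma=\frac12\int_0^T\!\!\int_0^te^{\theta_2s}ds\,dt.
\end{equation}

The Gaussian vector $\{u_k(t_j)\}$ is non-degenerate, so the probability $\mathbf p_\theta(s)$ of each array of signs $s$ is positive and smooth in $\theta$. As for any statistic, the score of $S$ is the conditional expectation of the full score:
\begin{equation}\label{score}
\nabla_\theta\log\mathbf p_\theta(S)=\sum_{k\le N}\bE(\xi_k|S).
\end{equation}
The $k$-th term depends only on the signs of $u_k$. The Fisher information of $S$ is therefore $\cI_{N,M}=\sum_{k\le N}\operatorname{Cov}\bE(\xi_k|S)$.

\begin{theorem}\label{th:loss}
Put $\varepsilon=M^{-1/3}+N^{-1/2}$. There are an absolute constant $B$ and a number $N_0=N_0(T,\Theta)$ such that, for all $\theta\in\Theta$, $N\ge N_0$, and $M\ge2$,
\begin{equation}\label{upper}
\cI_N-\cI_{N,M}\le C\varepsilon\log^B(2+1/\varepsilon)\;\cI_N .
\end{equation}
If also $M\le\exp(N^{1/3})$, then
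\begin{equation}\label{lower}
\cI_N-\cI_{N,M}\ge\frac{c\,\varepsilon}{\log M}\;\cI_N .
\end{equation}
\end{theorem}

Both inequalities reduce to statements about one coefficient. For $\alpha\in\bR^2$, put
$$
Q^\alpha=\alpha_1\Im Q+\alpha_2\Re Q,\qquad
\cL_k(\alpha)=\|Q_k^\alpha-\bE(Q_k^\alpha|S)\|^2 .
$$
Then, for $x\in\bR^2$,
\begin{equation}\label{reduce}
x^\top\Phi_N^{-1}(\cI_N-\cI_{N,M})\Phi_N^{-1}x=\frac1N\sum_{k\le N}\cL_k(\alpha^{(k)}),
\end{equation}
where $\alpha^{(k)}=\big(-k^2x_1/(N\ell_k)-bx_2/\ell_k,\ x_2\big)$. Here $|\alpha^{(k)}|\le C|x|$ for all $k\le N$, and $|\alpha^{(k)}|\ge c|x|$ for $N/2\le k\le N$.

\begin{remark}
The exponents have an informal explanation. In a time window of length $h\ge1/k$, the signs locate the angle of $\zeta$ to within about $1/(Mh)$, while the angle moves by about $\sqrt h$. So the angle can be followed on the time scale $h=\max(M^{-2/3},k^{-1})$. Its volatility is proportional to $1/|Z|$, and a diffusing volatility can be estimated from increments of length $h$ with mean-square error $\sqrt h$; see \cite{FN}.
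\end{remark}

\section{The Upper Bound}

We approximate $Q$ by a function of the signs, which is allowed to depend on $\theta$. The quality of the approximation is governed by the arithmetic of $\ell\delta$.

\begin{definition}
Let $h=m\delta<1$, where $m$ is a positive integer, and put $\rho=\sqrt h$, $L=\log(1/h)$. The number $h$ is called admissible for $\ell$ if there are coprime integers $p,q\ge1$ such that
$$
q\ \text{divides}\ m,\qquad q\ge\frac{L^2}{\rho},\qquad
\Big|\frac{\ell\delta}{2\pi}-\frac pq\Big|\le\frac1{qm}.
$$
\end{definition}

\begin{theorem}\label{th:one}
There is $h_0=h_0(T,\Theta)>0$ such that, if $h\le h_0$ is admissible for $\ell$, then
$\|Q-\bE(Q|S)\|^2\le C\rho L^{B}$, with an absolute constant $B$.
\end{theorem}

\begin{proof}
In this proof $h$ is small, and $X\lesssim Y$ means that $X\le CL^BY$ for some absolute constant $B$. Admissibility has two consequences.
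\begin{itemize}
\item[(a)] We have $\ell h\ge\pi$, and $\ell h\equiv\beta\pmod{2\pi}$ with $|\beta|\le2\pi\rho/L^2$.
\item[(b)] An index $j$ distributed uniformly over $m$ consecutive integers can be coupled with a uniformly distributed angle $\psi$ so that $\psi$ is always within $3\pi/q$ of $\ell t_j$, modulo $2\pi$.
\end{itemize}
For (b), note that $\ell t_j$ is within $2\pi/q$ of $2\pi pj/q+\mathrm{const}$, which is uniform on the vertices of a regular $q$-gon.

Let $G$ be the event that
$$
|\zeta(t)-\zeta(s)|\le L\sqrt{\max(|t-s|,h)}\quad\text{for all }s,t\in[0,T].
$$
The exponential martingale inequality and a union bound give $\bP(G^c)\le Ch^{-2}e^{-cL^2}$, which is smaller than every power of $h$. We can therefore ignore $G^c$ when estimating the norm of a variable whose fourth moment is at most a power of $1/h$. Put $R(t)=|Z(t)|$. On $G$,
\begin{equation}\label{onG}
R(t)\le C_0L,\qquad |R(t)-R(s)|\le CL\sqrt{\max(|t-s|,h)}.
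\end{equation}
For $t\ge h$ the density of $Z(t)$ is at most $C/t$, and so
\begin{equation}\label{inv}
\bE\big(R(t)+\rho\big)^{-2}\lesssim1/t .
\end{equation}

\emph{Step 1: the angle.} Let $t\ge\rho$ be a sampling time, and let $\phi=\arg\zeta(t)$. Choose $\hat\phi$ to maximize
$$
\psi\mapsto\min_{t-h<t_j\le t}S_j\sin(\ell t_j+\psi).
$$
On $G$ this minimum is at least $-L\rho/|\zeta(t)|$ at $\psi=\phi$, and hence also at $\psi=\hat\phi$. Let $e\in(-\pi,\pi]$ be congruent to $\hat\phi-\phi$. There is an angle $x$ with
$$
\sin(x+\phi)=-\sin(x+\hat\phi)=\sin(|e|/2),
$$
and by (b) some $\ell t_j$ in the window is within $\rho$ of $x$. Either value of $S_j$ gives $\sin(|e|/2)\le\rho+L\rho/|\zeta(t)|$. Thus
\begin{equation}\label{phase}
R(t)|e|\le CL\rho\quad\text{on }G.
\end{equation}

\emph{Step 2: a statistic that depends on the amplitude.} Let $X_j$ be the indicator of $\{S_j\ne S_{j+m}\}$. By \eqref{Z} and (a), $\bE(X_j|\cF_{t_j})=F(Z(t_j))$, where
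$$
F(z)=\bP\Big(\sign\Im z\ne\sign\big(\Im(e^{\ii\beta}z)+\sigma\gamma\big)\Big),
$$
$\gamma$ is standard Gaussian, and $c\rho\le\sigma\le C\rho$. Let $\bar F(r)$ be the mean of $F$ over the circle $|z|=r$. Given $\gamma$ with $\sigma|\gamma|<r$, the two signs are positive on arcs of half-lengths $\pi/2$ and $\pi/2+\arcsin(\sigma\gamma/r)$, whose centers are $|\beta|$ apart. Measuring the symmetric difference of these arcs, we get
$$
\bar F(r)=\frac1\pi\,\bE\max\Big(|\beta|,\ \arcsin\min\big(1,\sigma|\gamma|/r\big)\Big).
$$
So $\bar F$ is continuous and non-increasing on $[0,\infty)$, with $\bar F(0)=1/2$, and
\begin{equation}\label{Fup}
\bar F(r)\le C\rho(1+1/r).
\end{equation}
For $r\le C_0L$ we have $|\beta|\max(1,r/\sigma)\le1/2$, and therefore
$$
-\bar F'(r)\ge\frac{\sigma}{\pi r^2}\,\bE\Big(|\gamma|;\ \frac{|\beta|r}{\sigma}<|\gamma|<\frac r\sigma\Big)\ge\frac{c\rho}{(r+\rho)^2}.
$$
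After integration,
\begin{equation}\label{Flow}
|\bar F(r)-\bar F(r')|\ge c\rho\,\Big|\frac1{r+\rho}-\frac1{r'+\rho}\Big|,\qquad r,r'\in[0,C_0L].
\end{equation}

\emph{Step 3: averaging.} Again let $t\ge\rho$ be a sampling time. Put $n=\lfloor1/(2\rho)\rfloor$ and $s_i=t-(n+1-i)h$, so that $s_0\ge t/3$ and $s_{n+1}=t$. Let $A$ and $\bar A$ be the averages of $X_j$ and of $\bar F(R(t_j))$ over $t_j\in[s_0,s_n)$. The number $A$ is a function of the signs up to time $t$. We claim that
\begin{equation}\label{avg}
\|A-\bar A\|^2\lesssim\rho^3/t .
\end{equation}
Write $A-\bar A=n^{-1}\sum_{i=0}^{n-1}Y_i$, where
$$
Y_i=\frac1m\sum_{s_i\le t_j<s_{i+1}}\big(X_j-\bar F(R(t_j))\big)
$$
is $\cF_{s_{i+2}}$-measurable. On $G$, a term with $X_j=1$ must have $|\Im(e^{\ii\ell t_j}\zeta(s_i))|\le CL\rho$. By (b), the proportion of such terms is at most $CL\rho/R(s_i)$. Together with \eqref{onG} and \eqref{Fup}, this gives $|Y_i|\lesssim\rho/(R(s_i)+\rho)$ on $G$. By \eqref{inv},
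\begin{equation}\label{Y}
\|Y_i\|\lesssim\rho/\sqrt t .
\end{equation}

Next, put $f(z)=F(z)-\bar F(|z|)$. For $1\le\nu\le n$ we have $\bE(Y_{i+\nu}|\cF_{s_i})=\Psi_\nu(Z(s_i))$, where
$$
\Psi_\nu(z)=\frac1m\sum_{j=0}^{m-1}\int f(y)\,\gn(y;\mu_j,\Sigma_j)\,dy,
$$
$\mu_j=e^{\lambda(\nu h+t_j)}z$, and $\Sigma_j=\operatorname{Cov}Z(\nu h+t_j)$. We show that, for $d=0,1$ and $|z|\le C_0L$,
\begin{equation}\label{Psi}
|\nabla^d\Psi_\nu(z)|\lesssim\frac1{(\rho\sqrt\nu)^d}\cdot\frac1{\sqrt\nu}\cdot\frac\rho{|z|+\rho}.
\end{equation}
Put $\varsigma=\frac12\int_0^{\nu h}e^{-2br}dr$, which is of order $\nu\rho^2$. By \eqref{cov} and (a), $\Sigma_j=\varsigma I+O(h)$ and $\Sigma_j\ge c\varsigma I$. Use (b) to couple $j$ with a uniform angle $\psi$ close to $\ell(\nu h+t_j)$, and put $\mu=e^{-b\nu h+\ii\psi}z$. The linear maps $z\mapsto\mu_j$ and $z\mapsto\mu$ differ in norm by at most $C(1/q+h)$. This is at most $\rho\le\nu^{-1/2}$, and it also gives $|\mu_j-\mu|\le\rho$. The mean value theorem, applied to the parameters of the Gaussian density, now yields
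$$
\big|\nabla_z^d\big(\gn(y;\mu_j,\Sigma_j)-\gn(y;\mu,\varsigma I)\big)\big|
\le C\varsigma^{-d/2}\nu^{-1/2}\,\gn(y;\mu,C\varsigma I).
$$
After averaging over $\psi$, both densities centered at $\mu$ become radial in $y$. The one on the left then integrates $f$ to zero for every $z$. Against the one on the right, $|f|$ can be replaced by its circular mean, which is at most $2\bar F(|y|)$. Now \eqref{Psi} follows from \eqref{Fup} and the planar bound
$$
\int|y|^{-1}\gn(y;\mu,C\varsigma I)\,dy\le\frac{C}{|\mu|+\sqrt\varsigma}.
$$
For $|z|>C_0L$, the trivial bound $|\nabla^d\Psi_\nu|\le C\rho^{-d}$ is enough.

Let $\Pi_i=\bE(\cdot|\cF_{s_i})-\bE(\cdot|\cF_{s_{i-1}})$. By the Gaussian Poincar\'e inequality, \eqref{Psi}, and \eqref{inv}, for $\nu\ge1$,
$$
\|\Pi_iY_{i+\nu}\|\le C\rho\,\|\nabla\Psi_\nu(Z(s_i))\|\lesssim\frac{\rho}{\nu\sqrt t},
\qquad
\|\bE(Y_\nu|\cF_{s_0})\|\lesssim\frac{\rho}{\sqrt{\nu t}} .
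$$
For $\nu=-2,-1,0$ we use \eqref{Y}, and for $\nu<-2$ we have $\Pi_iY_{i+\nu}=0$. Hence $Y=\sum_iY_i$ satisfies
$$
\|\Pi_iY\|\lesssim\rho/\sqrt t\quad(1\le i\le n+1),\qquad
\|\bE(Y|\cF_{s_0})\|\lesssim\rho\sqrt{n/t}.
$$
These variables are orthogonal and add up to $Y$. So $\|Y\|^2\lesssim n\rho^2/t$, which is \eqref{avg}.

\emph{Step 4: the amplitude and $\Re Q$.} Let $\hat r$ minimize $|\bar F(r)-A|$ over $[0,C_0L]$. On $G$ we have $\bar A=\bar F(r^*)$ for some $r^*$ between the extreme values of $R$ on $[s_0,t]$, and then $|\bar F(\hat r)-\bar F(r^*)|\le2|A-\bar A|$. Put $\hat R=\hat r+\rho$, $R^*=r^*+\rho$, and $D=C|A-\bar A|/\rho$. By \eqref{onG} and \eqref{Flow}, on $G$,
\begin{equation}\label{amp}
|R^*-R(t)|\le CL\sqrt\rho,\qquad\Big|\frac1{\hat R}-\frac1{R^*}\Big|\le D,
\end{equation}
while $\|D\|^2\lesssim\rho/t$ by \eqref{avg}.

Choose grid points $0=\tau_0<\cdots<\tau_{n'}=T$ with gaps between $\rho$ and $3\rho$. From now on the index $i\ge1$ marks the quantities associated with $t=\tau_i$. Note that
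$$
\sum_{i\ge1}\rho/\tau_i\lesssim1,\qquad\sum_{i\ge1}\rho/\sqrt{\tau_i}\le C.
$$
By \eqref{amp}, $\|\hat R_i^2-R_i^2\|\lesssim\sqrt{\rho/\tau_i}$. Then \eqref{ReQ} gives
$$
\Big\|\Re Q-\frac{\hat R_{n'}^2-T}2-b\sum_{i=1}^{n'}\hat R_i^2(\tau_i-\tau_{i-1})\Big\|^2\lesssim\rho .
$$

\emph{Step 5: $\Im Q$.} Sums in this step run over $1\le i<n'$. Put $z_i=(\zeta_{i+1}-\zeta_i)/\zeta_i$. By the It\^o isometry,
\begin{equation}\label{riem}
\Big\|\Im Q+\sum R_i^2\Im z_i\Big\|^2\le C\rho .
\end{equation}
Let $\Delta_i=\arg(1+z_i)$, and let $\hat\Delta_i$ be congruent to $\hat\phi_{i+1}-\hat\phi_i$, both taken in $(-\pi,\pi]$. With $r_0=L^2\sqrt\rho$, define
$$
\hat V_i=\hat R_i^2\mathbf 1_{\{\hat R_i\ge4r_0\}},\qquad
V_i=\hat V_i\mathbf 1_{\{R_i\ge r_0\}},\qquad
\chi_i=\frac{V_i-R_i^2}{R_i}.
$$
We approximate $\Im Q$ by $-\sum\hat V_i\hat\Delta_i$, which is a function of the signs.

On $G$, the inequality $V_i\ne\hat V_i$ forces $R_i^*\le2r_0$ and $\hat R_i\ge4r_0$, and so $D_i\ge1/(4r_0)$. By the Chebyshev inequality this has probability $\lesssim\rho^2/\tau_i$. Hence the event $G'=G\cap\{V_i=\hat V_i\text{ for all }i\}$ satisfies $1-\bP(G')\lesssim\rho$.

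If $R_i<r_0$, then $|\chi_i|<r_0$. If $R_i\ge r_0$, then on $G$ we have $R_i^*\le2R_i$ and
$$
|V_i-\hat R_i^2|\le16r_0R_i,\quad
|\hat R_i^2-R_i^{*2}|\lesssim D_iR_i,\quad
|R_i^{*2}-R_i^2|\lesssim\sqrt\rho\,R_i .
$$
Since always $|\chi_i|\le R_i+CL^2/r_0$, it follows that
\begin{equation}\label{chi}
\|\chi_i\|^2\lesssim\rho/\tau_i .
\end{equation}

Put $U_i=V_i\Delta_i-R_i^2\Im z_i$. The inequalities $|\arg(1+z)|\le C|z|$ and $|\arg(1+z)-\Im z|\le C|z|^2$ hold for all $z\ne-1$. They give
$$
|U_i|\le C|\chi_i||\zeta_{i+1}-\zeta_i|+C|\zeta_{i+1}-\zeta_i|^2 .
$$
As $\chi_i$ is $\cF_{\tau_i}$-measurable, $\sum\|U_i\|^2\lesssim\rho$. If $\zeta_{i+1}-\zeta_i$ were isotropic, then $\bE(\Delta_i|\cF_{\tau_i})$ would vanish by symmetry. By \eqref{cov} and $1/\ell\le\rho^2$, the density of this increment differs from an isotropic Gaussian density by at most $C\rho\,\gn(\cdot\,;0,C\rho I)$. Therefore
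$$
|\bE(U_i|\cF_{\tau_i})|\le C\rho^{3/2}V_i/R_i\le C\rho^{3/2}(R_i+|\chi_i|).
$$
Splitting $\sum U_i$ into a martingale and its compensator, we obtain
\begin{equation}\label{U}
\Big\|\sum U_i\Big\|^2\lesssim\rho .
\end{equation}

It remains to replace $\Delta_i$ by $\hat\Delta_i$. On $G$, if $V_i\ne0$, then $R_{i-1}$ and $R_{i+1}$ lie in $[R_i/2,2R_i]$, and $\Delta_i$, $e_i$, $e_{i+1}$ are all $O(1/L)$. So in that case $\hat\Delta_i-\Delta_i=e_{i+1}-e_i$. For the same reason, on $G$,
$$
|V_i-V_{i-1}|\lesssim R_i\big(|\chi_{i-1}|+|\chi_i|+\sqrt\rho\big),\qquad 2\le i<n'.
$$
Summation by parts and \eqref{phase} give, on $G$,
$$
\Big|\sum V_i(\hat\Delta_i-\Delta_i)\Big|\lesssim\rho\sum\big(|\chi_i|+\sqrt\rho\big),
$$
boundary terms included. By \eqref{chi}, the norm of the right side is $\lesssim\sqrt\rho$. Together with \eqref{riem} and \eqref{U}, this shows that
$$
\bE\Big(\Big|\Im Q+\sum\hat V_i\hat\Delta_i\Big|^2;\ G'\Big)\lesssim\rho .
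$$
Finally, truncate both $\Im Q$ and its approximation at $\pm L^2$. This does not increase the error on $G'$, and the complement of $G'$ contributes at most $4L^4(1-\bP(G'))\lesssim\rho$. By Theorem \ref{A1}, the truncation changes $\Im Q$ by at most $Ce^{-cL^2}$ in norm.
\end{proof}

\begin{proof}[Proof of \eqref{upper}]
We may assume that $\varepsilon$ is small. Let $\varepsilon^2\le x\le h_0$, so that $m_0=\lfloor x/\delta\rfloor\ge2$. Say that $k$ is bad for $x$ if no $h\in[x/4,x]$ is admissible for $\ell_k$.

By Dirichlet's theorem there are coprime $p\ge0$ and $1\le q\le m_0$ with
\begin{equation}\label{dir}
\Big|\frac{\ell_k\delta}{2\pi}-\frac pq\Big|\le\frac1{qm_0}.
\end{equation}
Let $m$ be the largest multiple of $q$ not exceeding $m_0$. Then $m\delta\in[x/4,x]$, and this number is admissible unless $q<q_x=2x^{-1/2}\log^2(4/x)$.

For given $p$ and $q<q_x$, at most $1+C/(qx)\le C/(qx)$ values of $k$ satisfy \eqref{dir}. If $p=0$, then $q=1$. If $p\ge1$ and $k\le N$, then $p\le q\ell_k\delta/\pi\le CqN/M$. So the proportion of $k\le N$ that are bad for $x$ is at most
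$$
\frac C{Nx}+\frac{Cq_x}{Mx}\le\frac{C\varepsilon^2}{x}\log^2(1/\varepsilon).
$$
Take $x_\nu=4^\nu\varepsilon^2$, $\nu=0,1,\ldots$, as long as $x_\nu\le h_0$. For each $k$ apply Theorem \ref{th:one} at the first $x_\nu$ for which $k$ is not bad. If there is none, use $\|Q_k\|\le C$. With a larger $B$, this gives
$$
\frac1N\sum_{k\le N}\|Q_k-\bE(Q_k|S)\|^2
\le C\log^B(1/\varepsilon)\Big(\sum_{\nu\ge0}4^{-\nu}2^\nu\varepsilon+\varepsilon^2\Big).
$$
Now \eqref{upper} follows from \eqref{reduce} and \eqref{lim}.
\end{proof}

\section{The Lower Bound}

Multiplying $u$ by a positive function changes $Q$ and leaves the signs unchanged. It also changes the quadratic variation of $v$, so the new law is singular with respect to the old one. The point of the proof is that the signs can be found from a small, adaptively chosen set of values of $\zeta$, too small to reveal this singularity.

\begin{theorem}\label{th:low}
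There are $M_0$ and $N_0$, depending on $T$ and $\Theta$, such that
$$
\cL_k(\alpha)\ge\frac{c\,\varepsilon}{\log M}|\alpha|^2
$$
whenever $N\ge N_0$, $M_0\le M\le\exp(N^{1/3})$, and $N/2\le k\le N$.
\end{theorem}

\begin{proof}
Let $|\alpha|=1$ and $\Lambda=\log M$. In this proof $\rho$ is a number in $[\varepsilon/(2\Lambda),\varepsilon/\Lambda]$ such that $T/\rho$ is an even integer. We will choose a small constant $\kappa$, then a large integer $K$, and then $M_0$ and $N_0$. Since $\rho\le2/\log M$ and $\rho\ell\ge cN^{1/6}$, we may assume that
\begin{equation}\label{K}
K\rho\le1,\qquad K\le\rho\ell .
\end{equation}

\emph{Step 1: the transformation.} Fix a block $[\tau,\tau+\rho]\subset[T/2,T]$, and consider all processes up to time $\tau+\rho$. Put $s_i=\tau+i\rho/K$ and $\eta=\kappa\sqrt\rho$. Let $\psi(x)$ be either $\min(x,1-x)$ or $x$. Take a twice continuously differentiable function $g$ that vanishes on $[0,\tau]$ and satisfies
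\begin{gather*}
g(s_i)=\eta\psi(i/K),\quad g'(s_i)=0\quad(0\le i\le K),\\
0\le g\le\eta,\qquad|g'|\le C\eta/\rho,\qquad|g''|\le C\eta K/\rho^2 .
\end{gather*}
Put $\tilde u=e^gu$, and build $\tilde\zeta$ from $\tilde u$ and its derivative as $\zeta$ was built from $u$ and $v$. Then $\tilde u$ has the same signs as $u$, and $\tilde\zeta(s_i)=e^{g(s_i)}\zeta(s_i)$. By the It\^o formula,
\begin{equation}\label{tilde}
d\tilde\zeta=e^{g(t)-\lambda t}(dw+\varphi\,dt),\qquad
\varphi=2g'v+(g''+g'^2+2bg')u .
\end{equation}
Let $\cO(\zeta)$ consist of the path of $\zeta$ on $[0,\tau]$, the values $\zeta(s_1),\ldots,\zeta(s_K)$, and the signs at the sampling times up to $\tau+\rho$. We will show that the total variation distance between the laws satisfies
\begin{equation}\label{TV}
d_{TV}\big(\cO(\zeta),\cO(\tilde\zeta)\big)\le C\kappa+C\Lambda/M,
\end{equation}
with $C$ independent of $\kappa$ and $K$.

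Let $\mathbf P_0$ be the law of $\zeta$, and let $\mathbf P_1$ be the law of $\int_0^\cdot e^{g(t)-\lambda t}dw$. Since $\bE v^2\le C$ and $\bE u^2\le C/\ell^2$, \eqref{K} gives
$$
\bE\int\varphi^2dt\le\frac{C\eta^2}{\rho}\Big(1+\frac{K^2}{\rho^2\ell^2}\Big)\le C\kappa^2 .
$$
By \eqref{tilde} and Theorem \ref{A2}, the law of $\tilde\zeta$ is within $C\kappa$ of $\mathbf P_1$. It remains to compare the laws of $\cO$ under $\mathbf P_0$ and $\mathbf P_1$.

\emph{Step 2: finding the signs by bisection.} For an interval $J=(r,r+s]$ in the block, put $y_J(t)=\Im(e^{\ii\ell t}\zeta(r))$. The derivative of $y-y_J$ is $\ell\Re\big(e^{\ii\ell t}(\zeta(t)-\zeta(r))\big)$. Hence
\begin{equation}\label{pred}
\sup_J|y-y_J|\le\min(1,\ell s)\sup_J|\zeta-\zeta(r)| .
\end{equation}
Call $J$ ambiguous if it contains a sampling time $t_j$ with
$$
|y_J(t_j)|\le\min(1,\ell s)\Lambda\sqrt s .
$$
This event depends only on $\zeta(r)$, whose density under either law is at most $Ce^{-c|z|^2}$. Its probability is therefore at most $C\Lambda\sqrt s$ times the number of sampling times in $J$. The probability is also at most $C\ell s\Lambda$, because ambiguity implies $|y_J(r)|\le\ell s(|\zeta(r)|+\Lambda)$. The block contains at most $CM\rho$ sampling times. So, if the block is cut into intervals of length $s$, the expected number of ambiguous ones is at most
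\begin{equation}\label{level}
C\rho\min\big(1/s,\ M\Lambda\sqrt s,\ \ell\Lambda\big).
\end{equation}

Now reveal $\zeta$ on $[0,\tau]$ and at $s_1,\ldots,s_K$. Starting from the intervals $(s_i,s_{i+1}]$, bisect every ambiguous interval longer than $M^{-4}$, reveal $\zeta$ at its midpoint, and treat the two halves in the same way. Call the collection of all revealed values the record. The intervals that can occur have at most $C\Lambda$ different lengths, which form a geometric progression. By \eqref{level}, the sum over all these intervals satisfies
\begin{equation}\label{count}
\sum_J\mathbf P_0(J\text{ is ambiguous})\le C\rho\min\big((M\Lambda)^{2/3},\ell\Lambda^2\big)
\le\frac{C\rho\Lambda^2}{\varepsilon^2}\le\frac C\rho .
\end{equation}

For a sampling time $t_j$ in a final interval $J$, guess that $S_j=\sign y_J(t_j)$. By \eqref{pred}, all guesses are correct unless an interval of the smallest length is ambiguous, or $\sup_J|\zeta-\zeta(r)|>\Lambda\sqrt s$ for one of the at most $CM^4$ possible intervals. Under either law, these events have probability at most $C\Lambda/M+CM^4e^{-c\Lambda^2}\le C\Lambda/M$. Outside them, $\cO$ is a fixed function of the record.

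\emph{Step 3: the entropy of the record.} Under both laws $\zeta$ has independent, centered, non-degenerate Gaussian increments. Their covariances under $\mathbf P_1$ lie between $1$ and $e^{2\eta}$ times those under $\mathbf P_0$. So for any one increment, the relative entropy of its $\mathbf P_0$-law with respect to its $\mathbf P_1$-law is at most $C\eta^2$. The initial values in the record thus contribute at most $CK\eta^2$.

Suppose that $J$ is bisected. Given the values revealed so far, the increment over the left half of $J$ has its conditional law given the increment over $J$. Let $H_J\ge0$ be the relative entropy between the two versions of this conditional law. By the chain rule for the pair of half-increments, the $\mathbf P_0$-mean of $H_J$ is at most $C\eta^2$. Moreover, $H_J$ is a function of the increment over $J$, and so is independent of the event that $J$ is ambiguous. By the chain rule, \eqref{count}, and \eqref{K}, the relative entropy between the two laws of the record is at most
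$$
CK\eta^2+C\eta^2\sum_J\mathbf P_0(J\text{ is ambiguous})\le C\kappa^2 .
$$
Pinsker's inequality and Step 2 now prove \eqref{TV}. Put $p_0=1/144$, and choose $\kappa$ and $M_0$ so that the right side of \eqref{TV} is at most $p_0/2$.

\emph{Step 4: a variance bound.} Let $X$ be a polynomial of degree two in $\zeta(s_0),\ldots,\zeta(s_K)$, and let $\tilde X$ be the same polynomial in $\tilde\zeta$. Let $f$ be any function of $\cO$ that takes the same value at $\zeta$ and $\tilde\zeta$. Put $x=\|\tilde X-X\|/4$. By Theorem \ref{A1} and \eqref{TV},
$$
p_0\le\bP(|X-f|\ge x)+\bP(|\tilde X-f|\ge x)\le2\bP(|X-f|\ge x)+p_0/2 .
$$
Therefore
\begin{equation}\label{var}
\|X-f\|\ge c\|\tilde X-X\| .
\end{equation}
We apply this to
$$
X=\alpha_1\sum_{i=0}^{K-1}x_i+\alpha_2\Big(\frac{|Z(\tau+\rho)|^2-|Z(\tau)|^2-\rho}2+b\rho|Z(\tau)|^2\Big),
$$
where $x_i=e^{-2bs_i}\Im\big(\zeta(s_i)\overline{\zeta(s_{i+1})}\big)$. The $x_i$ are martingale differences with $c\rho/K\le\|x_i\|^2\le C\rho/K$. Let $Q^\alpha_\tau$ be the part of the stochastic integral $Q^\alpha$ taken over the block. The It\^o isometry and the analogue of \eqref{ReQ} give
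\begin{equation}\label{approx}
\|Q^\alpha_\tau-X\|\le C|\alpha_1|\rho/\sqrt K+C\rho^{3/2}.
\end{equation}
Also,
\begin{equation}\label{diff}
\tilde X-X=\alpha_1\sum_{i=0}^{K-1}\big(e^{g(s_i)+g(s_{i+1})}-1\big)x_i
+\frac{\alpha_2}2\big(e^{2g(s_K)}-1\big)|Z(s_K)|^2 .
\end{equation}

\emph{Step 5: the speed.} Take $\psi(x)=\min(x,1-x)$. Then $g(s_K)=0$, and \eqref{diff} gives $\|\tilde X-X\|\ge c|\alpha_1|\kappa\rho$. The transformation preserves $\zeta(\tau)$, $\zeta(\tau+\rho)$, and the signs in the block. For every function $f$ of these, \eqref{var} and \eqref{approx} give
$$
\|Q^\alpha_\tau-f\|\ge|\alpha_1|\rho\big(c\kappa-C/\sqrt K\big)-C\rho^{3/2}.
$$
Fix $K$ so that the bracket is at least $c\kappa/2$.

Conditioning on the values $\zeta(i\rho)$, $i\le T/\rho$, as well as on $S$ can only decrease the mean conditional variance of $Q^\alpha$. After this conditioning, the paths in different blocks are independent, and the law of each depends only on its own endpoints and signs. The conditional variances therefore add. Using the $T/(2\rho)$ blocks in $[T/2,T]$, we get
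\begin{equation}\label{l1}
\sqrt{\cL_k(\alpha)}\ge c|\alpha_1|\sqrt\rho-C\rho .
\end{equation}

\emph{Step 6: the damping.} Take $\tau=T-\rho$ and $\psi(x)=x$. Now \eqref{diff} gives $\|\tilde X-X\|\ge c|\alpha_2|\sqrt\rho-C\rho$. The variable $f=\bE(Q^\alpha|S)-(Q^\alpha-Q^\alpha_\tau)$ is a function of the signs and of the path on $[0,\tau]$, so the transformation preserves it. By \eqref{var} and \eqref{approx},
\begin{equation}\label{l2}
\sqrt{\cL_k(\alpha)}=\|Q^\alpha_\tau-f\|\ge c|\alpha_2|\sqrt\rho-C\rho .
\end{equation}
For large $M_0$, \eqref{l1} and \eqref{l2} together give $\cL_k(\alpha)\ge c\rho$.
\end{proof}

\begin{proof}[Proof of \eqref{lower}]
For $M\ge M_0$, combine Theorem \ref{th:low} with \eqref{reduce} and \eqref{lim}. For $2\le M<M_0$, the grid is contained in the one with $MM_0$ points, so $\cI_{N,M}\le\cI_{N,MM_0}$. The first case applies to the finer grid once $N_0$ is large.
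\end{proof}

\begin{remark}
For $M=\lceil N^\gamma\rceil$, $\gamma>0$, the fraction lost is $N^{-\min(\gamma/3,1/2)+o(1)}$. Thus the exponent improves with $M$ up to $M=N^{3/2}$ and not beyond. We have not determined the exact logarithmic factors. Exact observation of the zero crossings is covered by the upper bound but not by the lower bound.
\end{remark}

\section{Estimating the Coefficients}

Let $M=M_N\ge2$, and let $\tilde\theta_N$ be any maximizer of $\theta\mapsto\mathbf p_\theta(S)$ over $\Theta$.

\begin{theorem}\label{th:mle}
Let $\theta$ be an interior point of $\Theta$. If $M_N\to\infty$, then $\tilde\theta_N\to\theta$ with probability one,
\begin{equation}\label{equiv}
\lim_{N\to\infty}\Phi_N(\tilde\theta_N-\hat\theta_N)=0
\end{equation}
in probability, and
$$
\lim_{N\to\infty}\Phi_N(\tilde\theta_N-\theta)=\mathcal N\Big(0,\diag\Big(\frac{3\theta_1}\Gamma,\frac1\Gamma\Big)\Big)
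$$
in distribution and with all moments. If $M_N$ does not tend to infinity, then no estimator based on $S$ satisfies \eqref{equiv}.
\end{theorem}

\begin{proof}
Let $M_N\to\infty$. We follow the method of Ibragimov and Khasminskii \cite{IK}. For $x\in\Phi_N(\Theta-\theta)$, put
$$
\theta'=\theta+\Phi_N^{-1}x,\qquad f_N(x)=\big(\mathbf p_{\theta'}(S)/\mathbf p_\theta(S)\big)^{1/4}.
$$
By \eqref{score}, Jensen's inequality, Theorem \ref{A1}, and \eqref{lim},
\begin{equation}\label{W14}
\bE f_N^4=1,\qquad
\bE|\nabla f_N|^4=4^{-4}\,\bE_{\theta'}\big|\Phi_N^{-1}\nabla\log\mathbf p_{\theta'}(S)\big|^4\le C .
\end{equation}

We first show that distant parameters are separated. Put $\tau_0=\min(T/2,1/\max_\Theta a)$. For large $N$ there is a multiple $\tau$ of $\delta$ in $[\tau_0/2,\tau_0]$. By \eqref{cov}, the correlation of $u_k(T-\tau)$ and $u_k(T)$ is
$$
\varrho_k=\varkappa\cos(ka\tau)+O(1/k),\qquad
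\varkappa^2=\int_0^{T-\tau}e^{2bs}ds\Big/\int_0^Te^{2bs}ds .
$$
Here $\varkappa\ge c$ and $\partial\varkappa/\partial b\le-c$. Primes will refer to $\theta'$. Put $z_k=\varkappa e^{\ii ka\tau}-\varkappa'e^{\ii ka'\tau}$. Since $a\tau$ and $a'\tau$ lie in $[c,1]$, the sum $\sum_{k\le N}z_k^2$ consists of three bounded geometric sums. Also $2(\Re z_k)^2=|z_k|^2+\Re z_k^2$ and
$$
|z_k|^2=(\varkappa-\varkappa')^2+4\varkappa\varkappa'\sin^2\big(k(a-a')\tau/2\big).
$$
Using $|x|\le CN^{3/2}$ in the last step, we obtain
\begin{align*}
\sum_{k\le N}(\varrho_k-\varrho_k')^2&\ge cN(b-b')^2+cN\min\big(1,N^2(a-a')^2\big)-C\\
&\ge c\min(|x|^2,N)-C\ \ge\ c|x|^{2/3}-C .
\end{align*}
By the arcsine law, the two signs agree with probability $\frac12+\frac1\pi\arcsin\varrho_k$. So the laws of the signs of $u_k$ under $\theta$ and $\theta'$ are at total variation distance $d_k\ge|\varrho_k-\varrho'_k|/\pi$. Their Hellinger affinity is at most $(1-d_k^2)^{1/2}$. By independence,
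\begin{equation}\label{aff}
\bE f_N^2(x)\le C\exp(-c|x|^{2/3}).
\end{equation}

Cut $\Phi_N(\Theta-\theta)$ into rectangles $P$ with sides in $[1/2,1]$. By Theorem \ref{A3}, H\"older's inequality, \eqref{W14}, and \eqref{aff},
$$
\bE\sup_Pf_N\le C\exp\big(-c\operatorname{dist}(0,P)^{2/3}\big).
$$
The maximum of $f_N$ is at least $f_N(0)=1$. Summing over the rectangles gives
\begin{equation}\label{tail}
\bP\big(|\Phi_N(\tilde\theta_N-\theta)|>r\big)\le C\exp(-cr^{2/3}),\qquad r>0 .
\end{equation}
Strong consistency follows from the Borel--Cantelli lemma.

Now put $\Xi_N=\Phi_N^{-1}\sum_{k\le N}\xi_k$. By \eqref{lim} and Lyapunov's theorem, $\Xi_N$ converges in distribution to $\mathcal N(0,\cI)$. By \cite[Section 3]{LL}, the likelihood ratio of the trajectories is
$$
\mathcal E_N(x)=\exp\big(x^\top\Xi_N-\tfrac12x^\top J_Nx\big),
$$
where the random matrix $J_N$ tends to $\cI$ in probability. In particular, $\Phi_N(\hat\theta_N-\theta)=J_N^{-1}\Xi_N$. By \eqref{upper},
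\begin{equation}\label{suff}
\|\Xi_N-\bE(\Xi_N|S)\|\to0 .
\end{equation}
So, for fixed $x$, there are positive $S$-measurable variables $Y_N$ with $\mathcal E_N(x)-Y_N\to0$ in probability. The variables $\mathcal E_N(x)$ are uniformly integrable, because they and their limit in distribution are positive with mean one. Since $f_N^4(x)=\bE(\mathcal E_N(x)|S)$, we have, for every $r>0$,
$$
\bE|f_N^4(x)-\mathcal E_N(x)|\le2\,\bE|\mathcal E_N(x)-\min(Y_N,r)| .
$$
Letting $N\to\infty$ and then $r\to\infty$, we conclude that
$$
f_N(x)-\exp\big(\tfrac14x^\top\Xi_N-\tfrac18x^\top\cI x\big)\to0
$$
in probability. By \eqref{W14} and Theorem \ref{A3}, the convergence is uniform on bounded sets. The exponent is a concave quadratic function with a fixed non-degenerate Hessian and with maximum at $\cI^{-1}\Xi_N$. Together with \eqref{tail}, this shows that $\Phi_N(\tilde\theta_N-\theta)-\cI^{-1}\Xi_N\to0$ in probability. This proves \eqref{equiv} and asymptotic normality. The moments converge by \eqref{tail}.

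Conversely, suppose that some estimator based on $S$ satisfies \eqref{equiv}. Then $\Xi_N$ is approximated in probability by functions of $S$. Its fourth moments are bounded, so truncating these functions gives \eqref{suff}. By \eqref{lower}, this is impossible along a subsequence on which $M_N$ is bounded.
\end{proof}

\begin{remark}
The law of $S$ does not change if each $w_k$ is multiplied by an unknown positive constant, or if the readings pass through an unknown sign-preserving distortion. The estimator $\tilde\theta_N$ therefore keeps the same limit distribution in all these models.
\end{remark}

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The proofs above rely on the following known results.

\begin{theorem}[Gaussian Inequalities]\label{A1}
Let $Y$ belong to the sum of the Wiener chaoses of order at most two. Then $(\bE|Y|^r)^{1/r}\le(r-1)\|Y\|$ for $r\ge2$. Consequently, with absolute constants,
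$$
\bP(|Y|>x\|Y\|)\le Ce^{-cx},\qquad\bP(|Y|\ge\|Y\|/2)\ge1/144 .
$$
If $X$ is a Gaussian vector with covariance at most $\varsigma I$ and $f$ is a Lipschitz function, then $\operatorname{Var}f(X)\le\varsigma\,\bE|\nabla f(X)|^2$.
\end{theorem}

\begin{proof}
The moment bound is hypercontractivity \cite[Chapter 5]{J}. The two consequences follow from the Markov and Paley--Zygmund inequalities. The last statement is the Poincar\'e inequality \cite[Chapter 1]{Bo}.
\end{proof}

\begin{theorem}[Relative Entropy]\label{A2}
If the relative entropy of one probability measure with respect to another is $H$, then their total variation distance is at most $\sqrt{H/2}$. If $\varphi$ is progressively measurable, then the relative entropy of the law of $w+\int_0^\cdot\varphi\,dt$ with respect to the Wiener measure is at most $\frac12\bE\int\varphi^2dt$.
\end{theorem}

\begin{proof}
The first statement is Pinsker's inequality. For the second, see \cite{Le}.
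\end{proof}

\begin{theorem}[Sobolev Inequalities]\label{A3}
Let $P\subset\bR^2$ be a rectangle with sides in $[1/2,1]$, and let $f$ be smooth on $P$. Then, with an absolute constant $C$ and for all $x,x'\in P$,
\begin{gather*}
|f(x)|\le C\|f\|_{L_2(P)}^{1/3}\|f\|_{W^{1,4}(P)}^{2/3},\\
|f(x)-f(x')|\le C|x-x'|^{1/2}\|f\|_{W^{1,4}(P)} .
\end{gather*}
\end{theorem}

\begin{proof}
These are the Gagliardo--Nirenberg and Morrey inequalities; see \cite{Ni}.
\end{proof}

\end{document}
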